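# Response Values Against UCT Are Almost Monotone, Otherwise Arbitrary, and Hard to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy in a zero-sum extensive-form game can be scored by what it earns against an opponent trained on it for $k$ iterations of UCT. Davis, Burch, and Bowling proposed such scores and trained strategies for them with empirical success, but their convergence theory does not cover UCT. In this work, we determine how far such a theory can go in general games, for UCT with a fixed exploration constant and a response proportional to its visit counts. We prove that the score is almost nonincreasing in $k$ once $k$ is large compared with the size of the game times its depth. We then prove a converse. Any finite nonincreasing sequence of continuous scores between the worst-case value and the maximum payoff is approximately realized, at suitable budgets, in a modified game with the same strategies and nearly the same exploitabilities. Finally, we show that it is NP-hard to tell whether some strategy wins almost the whole payoff for a tower of exponentials of iterations, or every strategy loses almost all of it after near-linearly many. As a consequence, unless NP = RP, the best additive error achievable in polynomial time against $\delta$-pretty-good responses is $\delta$, up to an arbitrarily small term.

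## Introduction

Exploitability records what a strategy loses to a perfect adversary. It does not record how much work the adversary needs, and two equally exploitable strategies can fare very differently against an opponent who must learn. Davis, Burch, and Bowling (2014) therefore proposed evaluating a strategy against response functions of varying strength. Their main example is UCT (Kocsis and Szepesvári 2006), run against the strategy with a budget of $k$ samples. They also gave an algorithm, CFR-$f$, which optimizes against any $\delta$-pretty-good response up to an error of $2\delta$.

UCT lies outside that theory. Nevertheless, in Leduc Hold'em their algorithm found strategies that beat UCT by more than an approximate equilibrium does. Their work leaves three questions. Is UCT really a stronger opponent when its budget is larger? How many budgets are needed to evaluate a strategy? Can the guarantee for CFR-$f$, or for any efficient algorithm, be extended to UCT?

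In this paper, we answer these questions for finite games with perfect recall and payoffs in $[0,1]$. The opponent runs UCT with a fixed exploration constant and then plays in proportion to her visit counts.

First, additional samples can hurt her only slightly. In a game $G$ of depth $H$, raising her budget beyond $k$ costs her at most $\tilde O(\sqrt{H|G|/k})$. This holds even though her convergence can take a tower of exponentials of iterations.

Second, this is essentially the only constraint at large budgets. If we may change the opponent's moves, we can approximately prescribe any nonincreasing sequence of continuous scores at finitely many budgets. The scores need only lie between the worst-case value and 1, and every exploitability stays almost unchanged. In particular, successive budgets can rank strategies in unrelated ways.

Third, the score is NP-hard to optimize to within any constant additive error below 1. This holds in games where every strategy of the player being evaluated is an equilibrium strategy. It persists if we are promised a strategy that resists UCT for a tower of height $\Omega(\log|G|)$ and are asked only to resist it for $|G|^{1+\eta}$ iterations.

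The second and third results come from one construction, in which a player uses very small gifts to control whether UCT explores a subtree.

## Background

A **game** $G$ is a finite two-player extensive-form game with perfect recall, with utilities in $[0,1]$ and $u_1+u_2=1$. We write $|G|$ for its number of histories and $H\ge1$ for the largest number of decisions that player 2 makes in one play. Player 1 (he) fixes a strategy $\sigma$, and player 2 (she) responds. The **worst-case value** of $\sigma$ is $v_{\rm BR}(\sigma)=\min_y u_1(\sigma,y)$. Its **exploitability** is $\max_{\sigma'}v_{\rm BR}(\sigma')-v_{\rm BR}(\sigma)$.

We use the following notions from Davis, Burch, and Bowling. A distribution $F$ over maps from his strategies to hers has **response value** $v_F(\sigma)=E_{f\sim F}[u_1(\sigma,f(\sigma))]$. It is an **expected $\delta$-pretty-good response** if

$$v_F(\sigma)\le E_{f\sim F}[u_1(\sigma,f(\sigma'))]+\delta\qquad\text{for all }\sigma,\sigma'.$$

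In **CFR-$f$**, player 1 chooses $\sigma^t$ by counterfactual regret minimization and faces $f_t(\sigma^t)$ for a fresh $f_t\sim F$. His average regret $R^T$ after $T$ rounds is at most $\mathrm{poly}(|G|)/\sqrt T$ (Zinkevich et al. 2007).

**UCT** with exploration constant $c>0$ plays complete games against $\sigma$. It records the number of visits $N(I)$ to each information set of player 2. For each action it records the count $N(I,a)$ and her mean payoff $Q(I,a)$. At each $I$ it first tries every action once, in uniformly random order. Afterwards it picks an action with the largest **index**

$$Q(I,a)+c\sqrt{\ln N(I)/N(I,a)},$$

breaking ties arbitrarily. The second term is the **bonus**. After $k$ iterations it returns the strategy $y_k(I,a)=N(I,a)/N(I)$, which we take to be uniform where $N(I)=0$. We call this response UCT($k$), and write

$$v_k(\sigma)=E[u_1(\sigma,y_k)].$$

Her view of the game is a **search tree** with at most $2|G|$ nodes. Its **decision nodes** are her information sets, its **random nodes** are the root and the pairs $(I,a)$, and its leaves are the terminal histories. By perfect recall, the child reached from a random node has a distribution that depends only on that node and $\sigma$. We may therefore draw in advance an infinite i.i.d. sequence of children for each random node, together with the initial order of the actions at each decision node.

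Finally, let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

## Using UCT to Evaluate Strategies

UCT can be extremely slow. Coquelin and Munos (2007) constructed a chain with decreasing exit rewards on which it needs a tower of exponentials of iterations. Orseau and Munos (2024) repaired the proof for bounded rewards. Shah, Xie, and Xu (2020) obtained finite-time guarantees by replacing the logarithmic bonus with a polynomial one. More search can also do harm: Nguyen and Ramanujan (2024) found games where UCT, searching for both players, chooses worse moves as its budget grows.

Against a fixed strategy, we show that the harm is limited. The proof makes no comparison with the optimal value, which lets it avoid the tower. For $k\ge2$, let

$$\varepsilon(k)=\sqrt{H|G|\ln(|G|k)/k},$$

and let $Q(t)$ be player 2's mean payoff over the first $t$ iterations.

**Lemma 1.** *Fix $G$, $\sigma$, and $k\ge2$. With probability at least $1-1/k$, the following hold for all $t\ge k$, with absolute implied constants:*

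*(a) $|u_2(\sigma,y_t)-Q(t)|=O(\varepsilon(k))$;*

*(b) $Q(t)\ge Q(k)-O((1+c)\varepsilon(k))$.*

*Proof.* For a node $X$ of the search tree, let $d_X$ be its number of children. Let $N_X(t)$ and $Q_X(t)$ be its visit count and mean payoff after $t$ iterations. Each play visits at most $2H+1$ non-leaf nodes, so the Cauchy–Schwarz inequality gives

$$\sum_X\sqrt{d_XN_X(t)}\le\sqrt{2|G|(2H+1)t}.\tag{1}$$

Consider the event that, for every random node $X$ and every $n\ge1$, the empirical distribution of the first $n$ draws at $X$ is within total variation distance

$$g_X(n)=\sqrt{\frac{d_X\ln2+\ln(4|G|kn^2)}{2n}}$$

of the true distribution. Apply Hoeffding's inequality to each subset of children, and take a union bound. The event fails with probability at most $2|G|\sum_n 1/(4|G|kn^2)\le1/k$. We assume that it holds. The function $g_X$ is decreasing, and for $t\ge k$ and $1\le n\le t$,

$$n\,g_X(n)=O\big(\sqrt{d_Xn\ln(|G|t)}\big).\tag{2}$$

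(a) Let $V_X$ be the expected payoff of $y_t$ starting from $X$. Put $\Delta_X=N_X(t)(V_X-Q_X(t))$, which is zero at leaves and is taken to be zero at unvisited nodes. At a decision node, the definition of $y_t$ gives $\Delta_X=\sum_W\Delta_W$, where $W$ ranges over the children of $X$. At a visited random node, the two sides differ by at most $N_X(t)g_X(N_X(t))$. Summing over the tree with (1) and (2) gives $|\Delta_{\rm root}|=O(t\,\varepsilon(t))$. The claim follows because $\varepsilon(t)\le\varepsilon(k)$.

(b) Write $n_X=N_X(k)$. If $n_X\ge1$, define

$$L_X=\inf_{t\ge k}Q_X(t),\qquad e_X=n_X\big(Q_X(k)-L_X\big).$$

If $n_X=0$, put $L_X=e_X=0$. Leaves have $e_X=0$. For a non-leaf node with $n_X\ge1$, let

$$\bar L_X=\sum_W\frac{n_W}{n_X}L_W=Q_X(k)-\frac1{n_X}\sum_We_W.$$

We bound $\bar L_X-L_X$. Fix $t\ge k$, and write $n'_X=N_X(t)$.

If $X$ is a random node, its empirical distributions at times $k$ and $t$ are within $2g_X(n_X)$ of each other. Hence

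$$Q_X(t)\ge\sum_W\frac{n'_W}{n'_X}L_W\ge\bar L_X-2g_X(n_X).$$

If $X$ is a decision node, let $L^*=\max_WL_W$. At every time from $k$ on, some child has mean at least $L^*$. Suppose that a child $W$ is selected in an iteration in $(k,t]$, and consider its last such selection. Either $n'_W=1$, or its index was then at least $L^*$. In both cases,

$$n'_WQ_W(t)\ge n'_WL^*-1-c\sqrt{n'_W\ln n'_X}.$$

Moreover, $n'_WL^*\ge n_WL_W+(n'_W-n_W)\bar L_X$. A child that is not selected in $(k,t]$ has $n'_W=n_W$ and total payoff at least $n_WL_W$. At most $\min(d_X,n'_X)\le\sqrt{d_Xn'_X}$ children are selected. Summing over all children and dividing by $n'_X$ gives

$$Q_X(t)\ge\bar L_X-(1+c)\sqrt{\frac{d_X(1+\ln n'_X)}{n'_X}}\ge\bar L_X-(1+c)\sqrt{\frac{d_X(1+\ln n_X)}{n_X}}.$$

For both kinds of node, we obtain

$$e_X\le\sum_We_W+O\big((1+c)\sqrt{d_Xn_X\ln(|G|k)}\big).$$

By (1), $e_{\rm root}=O((1+c)k\,\varepsilon(k))$, which proves (b). □

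**Theorem 1.** *There is an absolute constant $C$ such that, for every game, every $\sigma$, and all $k'\ge k\ge2$,*

$$v_{k'}(\sigma)\le v_k(\sigma)+C(1+c)\sqrt{\frac{H|G|\ln(|G|k)}{k}}.$$

*Proof.* Apply Lemma 1(a) at $k$ and $k'$, and Lemma 1(b) at $k'$. The failure event contributes at most $1/k$ to the difference of expectations. □

## Locked Doors

We now build a subtree whose exploration player 1 controls. It is based on the chain of Coquelin and Munos, whose exit rewards are fixed. Ours depend on $\sigma$, and they shrink geometrically. Depending on $\sigma$, either each layer has an exit that looks better than everything found below it, or all exits look worse.

A **probe** $Y$ is a finite tree in which only chance and player 1 move, with a numerical output at each leaf. We write $Y(\sigma)$ for its expected output. Player 1's information sets are shared among probes, so he does not observe which one he is in. Each play of our games enters at most one probe. A **test** is a probe with outputs in $[-1,1]$.

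Fix $\gamma\in(0,1/3]$ and integers $q\ge1$ and $\lambda\ge16$. For a depth $D$, put

$$\tau=4/\lambda,\qquad a_d=\lambda^{-D-d},\qquad K=1/a_{D+1}=\lambda^{2D+1}.$$

**Definition 1.** *A **door** is specified by at most $q$ tests $Y_i$, an integer $M\ge K^4$, and a probe with outputs in $[3\gamma,1]$ called the **prize**. It is a chain of $D+1$ singleton information sets of player 2, called layers.*

- *At layer $d\le D$, she either **continues** to layer $d+1$ or takes a **bait** $i$. The bait runs $Y_i$ and pays her $\gamma+a_dY_i$.*
- *Layer $D+1$ is the **vault** and has $M$ actions. One pays her the output of the prize. The others are **blanks** and pay $\gamma$.*

*A strategy $\sigma$ **shuts** the door if $Y_i(\sigma)\ge\tau$ for some $i$. It **opens** the door if $Y_i(\sigma)\le-\tau$ for every $i$.*

From now on $D$ is large, and $o(1)$ refers to $D\to\infty$ with $c,\gamma,q,\lambda$ fixed. In the next lemma, these terms are uniform in $M$, the probes, $\sigma$, and the rest of the game. For large $D$, every payoff in a door other than the prize lies in $[0,2\gamma]$.

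**Lemma 2.** *The following hold for UCT in any game containing a door.*

*(a) The prize is tried within the first $s$ visits to the vault with probability at most $s/M$.*

*(b) If $\sigma$ shuts the door, then with probability $1-o(1)$ the prize is not tried in the first $\mathrm{tow}(D)$ visits to the door.*

*(c) If $\sigma$ opens the door, then with probability $1-o(1)$, for every $n$, at most $M^2\sqrt n$ of the first $n$ visits to the door miss the prize.*

*Proof.* Part (a) holds because the vault's actions are first tried in uniformly random order.

For the other parts, consider the event that, at every bait and for every $s\ge D$, the first $s$ test outputs have an average within $1/\lambda$ of their expectation. By Hoeffding's inequality, it fails with probability at most

$$qD\sum_{s\ge D}2\exp(-s/(2\lambda^2))=o(1).$$

We assume that it holds.

(b) Let $Y_i(\sigma)\ge\tau$. Consider a layer $d\le D$ at which all actions have been tried, and let $N\ge2$ be its visit count. If bait $i$ has count at least $D$, its mean is at least $\gamma+3a_{d+1}$. Otherwise its index is at least

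$$\gamma-a_1+c\sqrt{(\ln2)/D}\ge\gamma+a_1\ge\gamma+3a_{d+1}.$$

Until the prize has been tried, continuing has mean at most $\gamma+a_{d+1}$. So continuing can be selected again only if its bonus is at least $2a_{d+1}\ge1/K$. This requires its count to be at most $c^2K^2\ln N$.

Suppose that the prize is first tried on visit $n_1\le\mathrm{tow}(D)$ to the door. Let $n_d$ count the visits to layer $d$ up to and including that visit. We have shown that

$$n_{d+1}\le1+c^2K^2\ln n_d.\tag{3}$$

For large $D$ and every $j\ge0$,

$$1+c^2K^2\big(3\ln K+\mathrm{tow}(j)\big)\le K^3\,\mathrm{tow}(j).$$

Induction on $d$ therefore gives $n_d\le K^3\,\mathrm{tow}(D+1-d)$. In particular, $n_{D+1}\le K^3$. By (a), this has probability at most $K^3/M\le1/K$.

(c) Every payoff after continuing at layer $d$ is at least $\gamma-a_{d+1}$. A bait at that layer with count at least $D$ has mean at most $\gamma-3a_{d+1}$. It can be selected again only if its bonus is at least $1/K$. Each bait is thus taken at most $D+c^2K^2\ln n$ times in the first $n$ visits. Similarly, a blank is selected again only if its bonus is at least $2\gamma$. The number of misses is at most

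$$qD\big(D+c^2K^2\ln n\big)+M\big(1+c^2\gamma^{-2}\ln n\big).$$

For large $D$, this is at most $M^2\sqrt n$ for every $n\ge1$. □

The action probabilities of $y_k$ telescope along the chain. Starting from a visited door, $y_k$ therefore reaches the prize with probability equal to the fraction of that door's visits that reached it.

## Attainable Response Values

Fix a game $G$. Let $\pi(\sigma)$ be the vector of probabilities of the terminal histories when $\sigma$ faces the uniformly random strategy. For each $y$, the payoff $u_2(\sigma,y)$ is linear in $\pi(\sigma)$. A **score** is a function of $\sigma$ that is a continuous function of $\pi(\sigma)$. For example, $v_{\rm BR}$ is a score.

**Definition 2.** *A game $G'$ is an **$\eta$-variant** of $G$ if player 1 has the same information sets and actions in both, and the worst-case values of each strategy in the two games differ by at most $\eta$. Scores $h_1,\dots,h_r$ are **attainable** if, for every $\eta>0$, there are an $\eta$-variant $G'$ and budgets*

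$$\max(|G'|^3,1/\eta)\le k_1<\dots<k_r$$

*such that the response values in $G'$ satisfy $|v_{k_j}(\sigma)-h_j(\sigma)|\le\eta$ for all $j$ and all $\sigma$.*

The lower bound on $k_1$ excludes effects that come merely from having too few samples for the size of the game.

**Theorem 2.** *For every game $G$ and every $c>0$, scores $h_1,\dots,h_r$ are attainable if and only if, pointwise,*

$$1\ge h_1\ge h_2\ge\dots\ge h_r\ge v_{\rm BR}.$$

*Proof.* Every response value lies between the worst-case value and 1. When $k\ge|G'|^3$, the error in Theorem 1 is $O((1+c)k^{-1/6}\sqrt{\ln k})$. Letting $\eta\to0$ proves necessity.

For sufficiency, put $w_j=1-h_j$ and $b=1-v_{\rm BR}$, so that $0\le w_1\le\dots\le w_r\le b$. Let $\eta\le1$ and $\gamma=\eta/6$. Measure the distance between strategies by $\|\pi(\sigma)-\pi(\rho)\|_\infty$.

By compactness, we can choose $\lambda\ge16$ so that each $w_j$, and each $u_2(\cdot,y)$ with $y$ pure, changes by at most $\gamma$ over distance $6\tau$. Choose a finite set $P$ of strategies such that every strategy is within $2\tau$ of a member of $P$.

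*Tests.* For $\rho\in P$, define two tests for each terminal history $z$ of $G$. Each plays $G$, with chance moving uniformly for player 2, and outputs

$$\tfrac12\Big(\pm\big(\mathbf 1[z\text{ is reached}]-\pi_z(\rho)\big)-4\tau\Big).$$

A door with these tests is opened by every $\sigma$ within $2\tau$ of $\rho$. It is shut by every $\sigma$ at distance at least $6\tau$. We take $q=2|G|$.

*Prizes.* For a pure strategy $y$ and $\xi\in[0,1]$, let $R(y,\xi)$ be the probe that plays $G$ with chance following $y$, and outputs $3\gamma+(1-3\gamma)\xi u_2(z)$ at $z$. Its mean lies between $\xi u_2(\sigma,y)$ and $\xi u_2(\sigma,y)+3\gamma$.

*The game.* Put

$$M_1=K^4,\qquad M_{j+1}=M_j^9,\qquad k_j=\lceil\exp(M_j^7)\rceil.$$

In $G'$, player 2 moves first and chooses among the following:

- an exit that pays her $3\gamma$;
- for each $\rho\in P$ and each level $j\le r$, a door with the tests of $\rho$, vault size $M_j$, and prize $R(y_\rho,w_j(\rho)/b(\rho))$, where $y_\rho$ is a pure best response to $\rho$ and $0/0=0$;
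- for each pure $y$, a door with the constant test 1, vault size $M_1$, and prize $R(y,1)$.

Player 1 observes only what he would observe in $G$. The doors of the last kind are always shut, but a best response can use them. Her best-response payoff thus lies in $[b(\sigma),b(\sigma)+3\gamma]$, and $G'$ is an $\eta$-variant.

The number $A$ of her initial actions does not depend on $D$. The size $|G'|=O(M_r)$ is polynomial in $K$, and $k_r$ is doubly exponential in $D$. For large $D$, the budgets therefore satisfy Definition 2, and $k_r\le\mathrm{tow}(D)$.

If $\sigma$ is within $6\tau$ of $\rho$, the mean $\mu$ of the prize of door $(\rho,j)$ satisfies

$$w_j(\sigma)-2\gamma\le\mu\le w_j(\sigma)+5\gamma.\tag{4}$$

Now fix $\sigma$ and $j$, and write $k=k_j$.

*Upper bound on her payoff.* By Lemma 2(b), with probability $1-o(1)$ no shut door has its prize tried in $k$ iterations.

Until its prize is tried, any door has mean at most $2\gamma$, while the exit has mean $3\gamma$. So if its prize is tried by iteration $k$, this first happens within

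$$1+c^2\gamma^{-2}\ln k\le M_j^8$$

visits to the door. For a door of level greater than $j$, Lemma 2(a) bounds the probability of this by $1/M_j$.

Thus, with probability $1-o(1)$, every tried prize belongs to a door $(\rho,i)$ with $i\le j$ and $\rho$ within $6\tau$ of $\sigma$. In $G'$, the response $y_k$ reaches only tried actions. By (4) and $w_i\le w_j$,

$$1-v_k(\sigma)\le w_j(\sigma)+5\gamma+o(1).$$

*Lower bound on her payoff.* Choose $\rho\in P$ within $2\tau$ of $\sigma$. Door $(\rho,j)$ is open. Let $\mu$ be the mean of its prize, and put $n_0=M_j^6$.

By Lemma 2(c), with probability $1-o(1)$ at most a $1/M_j$ fraction of its first $n$ visits miss the prize, for every $n\ge n_0$. By Hoeffding's inequality, with probability $1-o(1)$ the first $s$ prize outputs average at least $\mu-\gamma/2$, for every $s\ge n_0/2$. On these events, the door's mean is at least $\mu-\gamma$ whenever its count is at least $n_0$.

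Put $N_0=\lceil\exp(n_0/c^2)\rceil$, which exceeds $A$ for large $D$. After $N_0$ iterations, a count below $n_0$ gives the door a bonus of at least 1. From then on, its index is therefore at least $\mu-\gamma$ whatever its count.

Consider an initial action that is selected $n$ times in $k$ iterations. If its last selection is among the first $N_0$ iterations, then $n\le N_0$. Otherwise its index at that selection was at least $\mu-\gamma$. In either case, its total payoff is at least $n(\mu-\gamma)-N_0-c\sqrt{k\ln k}$. Summing over the initial actions gives

$$Q(k)\ge\mu-\gamma-\frac{A\big(N_0+c\sqrt{k\ln k}\big)}{k}=\mu-\gamma-o(1).$$

Lemma 1(a), applied to $G'$, and (4) now give

$$1-v_k(\sigma)\ge w_j(\sigma)-3\gamma-o(1).$$

All error terms are uniform in $\sigma$, so a sufficiently large $D$ completes the proof. □

Davis, Burch, and Bowling suggested that several response functions may be needed because a single one can produce ties. Theorem 2 shows that different budgets can also disagree in every possible way.

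**Corollary 1.** *Let $\sigma_1,\dots,\sigma_n$ have distinct vectors $\pi(\sigma_i)$ and worst-case values below 1. For any $r$ strict rankings of them and any $\eta>0$, there are an $\eta$-variant $G'$ and budgets $|G'|^3\le k_1<\dots<k_r$ such that $v_{k_j}$ induces the $j$th ranking.*

*Proof.* Let $b=1-v_{\rm BR}$ and $b_0=\min_ib(\sigma_i)>0$. For each $j$, choose distinct numbers $w_{ji}\in((j-1)b_0/r,\,jb_0/r)$ so that the values $1-w_{ji}$ follow ranking $j$. Take $[0,1]$-valued scores $\psi_i$ with disjoint supports and $\psi_i(\sigma_i)=1$. Apply Theorem 2, with a small enough error, to

$$h_j=1-b\sum_i\frac{w_{ji}}{b(\sigma_i)}\psi_i.\qquad\square$$

## Optimizing Against UCT

Several hardness results are known for other imperfect opponents. Kroer and Sandholm (2019) proved NP-hardness of optimal commitment against limited lookahead. Milec et al. (2021) proved it for exact optimization against a logit opponent in zero-sum extensive-form games. They also showed that canonical quantal responses are not pretty-good.

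For choosing a sequence of actions against a learner, Assos, Dagan, and Rajaraman (2025) proved hardness of a small constant error per round, against multiplicative weights in general-sum games. Ahmadi et al. (2026) treated zero-sum games against empirical risk minimization, ruling out constant factors and total additive error $T^{\alpha}$ for $\alpha<1$. Overman (2026) obtained a constant additive gap for a fixed strategy against replicator dynamics in rank-one games.

The next theorem concerns a fixed strategy in a zero-sum game. Its gap is almost the entire payoff range, and it survives a non-elementary change in the opponent's budget.

We use the PCP theorem (Arora and Safra 1998; Arora et al. 1998) in the following form. There is a constant $\theta<1$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which no assignment satisfies more than $\theta m$ clauses. Asking a player about a variable while hiding the clause is a standard device; see Koller and Megiddo (1992).

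**Theorem 3.** *For every $c>0$ and rational $\eta\in(0,1/2)$, there is $\alpha>0$ such that it is NP-hard to distinguish the following cases for an explicitly given game $G$:*

- ***Yes:** some pure $\sigma$ has $v_k(\sigma)\ge1-\eta$ for every $k\le\mathrm{tow}(\lfloor\alpha\ln|G|\rfloor)$.*
- ***No:** every $\sigma$ has $v_k(\sigma)\le\eta$ for every $k\ge|G|^{1+\eta}$.*

*This holds even if every strategy of player 1 has exploitability zero. In the Yes case, it is also NP-hard to find a strategy with $v_k(\sigma)>\eta$ for $k=\lceil|G|^{1+\eta}\rceil$.*

*Proof.* Take a formula with $m$ clauses. By repeating the formula, we may assume that $m$ is large. Fix an integer $\ell\ge1$ with $\theta^\ell\le\eta/2$. A **constraint** is the conjunction of an ordered $\ell$-tuple of clauses. There are $L=m^\ell$ constraints, each on at most $3\ell$ variables. Put

$$\gamma=\eta/4,\qquad q=8^\ell,\qquad\lambda=48\ell,\qquad\tau=\frac1{12\ell},\qquad M=K^4.$$

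Let $D$ be the largest depth for which $M^7\le L^\eta$. Then $D=\Theta(\log m)$.

Chance picks a uniformly random constraint and shows it to player 2, who enters a door for that constraint. The prize is the constant 1. The door has one test for each satisfying assignment to the constraint's variables. In this test, chance picks one of those variables uniformly. Player 1 sees only the variable and announces a truth value. The output is

$$\mathbf 1[\text{his answer agrees with the assignment}]-(1-\tau).$$

We have $L\le|G|=O(LM)$, and the payoffs have $O(\log m)$ bits. The construction takes polynomial time, and $D\ge\alpha\ln|G|$ for some constant $\alpha>0$. Player 2 can always take the prize, so every strategy of player 1 has worst-case value 0 and exploitability zero.

*Completeness.* Let $\sigma$ answer according to a satisfying assignment. Each door then has a test with mean $\tau$, so every door is shut. Let $k\le\mathrm{tow}(D)$. By Lemma 2(b), any given prize has been tried with probability $o(1)$. From a visited door whose prize is untried, $y_k$ earns at most $2\gamma$. From an unvisited door, it earns at most $2\gamma+1/M$. Averaging over the doors gives

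$$1-v_k(\sigma)\le2\gamma+o(1)\le\eta.$$

*Soundness.* Given any $\sigma$, round it to an assignment by taking his likelier answer for each variable, with ties broken arbitrarily. Suppose that this assignment satisfies at most $\theta m$ clauses. It then satisfies at most an $\eta/2$ fraction of the constraints.

Consider a violated constraint. Each of its satisfying assignments differs from the rounded assignment in some variable. On that variable, his answer agrees with probability at most $1/2$. Every test therefore has mean at most

$$1-\frac1{6\ell}-(1-\tau)=-\tau,$$

and the door is open.

Let $k\ge|G|^{1+\eta}\ge LM^7$. The number of visits to this door is binomial with mean at least $M^7$. By Chebyshev's inequality, it is at least $M^6$ with probability $1-o(1)$. By Lemma 2(c), with probability $1-o(1)$ at most a $1/M$ fraction of these visits miss the prize. Averaging over the doors gives

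$$v_k(\sigma)\le\eta/2+o(1)\le\eta.$$

This proves the No case. It also shows that any strategy with $v_k(\sigma)>\eta$ rounds to an assignment satisfying more than $\theta m$ clauses. That condition can be checked in polynomial time, which proves the last claim. □

The ties among equilibria are not essential. Give player 1 an initial option to end the game with payoff $1/2$, which every equilibrium must take. In the Yes case, he can still earn $1-\eta$ by declining. In the No case, declining with probability at most $\eta$ earns at most $1/2+\eta$. Declining more often gives each door at least $\eta M^7$ expected visits, so the soundness argument applies and he earns at most $1/2$. It is therefore NP-hard to tell whether deviating from equilibrium gains almost everything or almost nothing against UCT.

The hardness also survives common changes to the algorithm.

**Proposition 1.** *Theorem 3 holds if, at visited information sets, the response takes the most visited action or the tried action with the highest mean. It also holds for the bonus $cN(I)^{\kappa\beta}/N(I,a)^\beta$, with fixed $\beta>0$ and $0<\kappa<1$, if the tower is replaced by $2^{|G|^\alpha}$.*

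*Proof.* Completeness uses only that the response plays tried actions at visited information sets. In the soundness argument, each action on the path to the prize has a majority of its layer's visits and a mean of at least $1-1/M>2\gamma$. Both alternative responses therefore follow that path.

For the polynomial bonus, put $B=K^{2/\beta}$. Take $M=K^p$ for a fixed integer $p\ge4+2/(\beta(1-\kappa))$. For large $D$, an action with count below $D$ has bonus at least $cD^{-\beta}\ge2a_1$. An action with bonus at least $1/K$ has count at most $BN^\kappa-1$. The argument for (3) now gives $n_{d+1}\le Bn_d^\kappa$, and hence

$$n_{D+1}\le B^{1/(1-\kappa)}n_1^{\kappa^D}.$$

For $n_1\le2^{\kappa^{-D}}$, this is at most $2M/K^4$. So Lemma 2(b) holds with $2^{\kappa^{-D}}$ in place of the tower.

An open door has at most $qD(D+Bn^\kappa)+MBn^\kappa\le M^2n^\kappa$ misses in $n$ visits. In the proof of Theorem 3, replace $M^6$ and $M^7$ by $M^{p'}$ and $M^{p'+1}$, where $p'=\lceil3/(1-\kappa)\rceil$. We still have $D=\Theta(\log m)$, so $\kappa^{-D}\ge|G|^\alpha$ for some $\alpha>0$. □

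We can now locate the limit of the pretty-good guarantee. The upper bound below is the first half of the argument of Davis, Burch, and Bowling, stopped before the strategies are averaged.

**Theorem 4.** *If $F$ is an expected $\delta$-pretty-good response, then a uniformly random iterate $\hat\sigma$ of $T$ rounds of CFR-$f$ satisfies*

$$E[v_F(\hat\sigma)]\ge\sup_\sigma v_F(\sigma)-\delta-E[R^T].$$

*Conversely, fix rationals $0\le\delta'<\delta\le1$. Unless NP = RP, no randomized algorithm running in time polynomial in $k$ and the description of $G$ has expected error at most $\delta'$ on all instances where UCT($k$) is an expected $\delta$-pretty-good response.*

*Proof.* Since $f_t$ is independent of $\sigma^t$, for every fixed $\sigma$ we have

$$\begin{aligned}
E[v_F(\hat\sigma)]&=\frac1T\sum_{t=1}^TE[u_1(\sigma^t,f_t(\sigma^t))]\\
&\ge\frac1T\sum_{t=1}^TE[u_1(\sigma,f_t(\sigma^t))]-E[R^T]\\
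&\ge v_F(\sigma)-\delta-E[R^T].
\end{aligned}$$

For the converse, use the game of Theorem 3 with $\eta=(\delta-\delta')/4$, and lower the prize to $\delta\ge3\gamma$. All of player 2's payoffs lie in $[0,\delta]$, so every response is $\delta$-pretty-good. Let $k=\lceil|G|^{1+\eta}\rceil$, which is at most $\mathrm{tow}(D)$ for large $m$.

The soundness argument gives $v_k(\sigma)\le1-\delta+\eta$ unless $\sigma$ rounds to an assignment satisfying more than $\theta m$ clauses. For a satisfiable formula, the optimum is still at least $1-\eta$. The algorithm's output then has expected value at least $1-\eta-\delta'=1-\delta+3\eta$. It must therefore round to such an assignment with probability at least $2\eta$. Repeating the algorithm and checking the assignments puts the gap problem in RP. □

## Conclusion

UCT with increasing budgets does provide opponents of almost nondecreasing strength, once the budgets are large compared with the game. Across general games, this is essentially all the structure its response values have. Different budgets can rank strategies independently, and unless P = NP, no polynomial-time algorithm can guarantee a constant additive error below 1. For $\delta$-pretty-good responses, the loss of $2\delta$ can be halved by returning a random iterate, and it cannot be reduced further in polynomial time unless NP = RP.

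These lower bounds use constructed games, and the games and budgets in Theorem 2 can be very large. They do not contradict the success of CFR-$f$ in Leduc Hold'em. They show that any proof of that success must use properties of the game as well as properties of UCT.
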